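# When does convergence of a location invariant Hill-type estimator imply a regularly varying tail?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The location invariant Hill-type estimators of Li, Peng and Nadarajah (2008) depend on a tuning parameter $\alpha\ge1$ and are consistent for regularly varying tails. We ask whether their convergence forces regular variation, as it does for the Hill estimator. The answer depends on $\alpha$. For continuous distributions without gaps in the upper tail, the converse holds when $1\le\alpha\le4$. It fails for every sufficiently large $\alpha$: there is a smooth distribution, in no domain of attraction, for which the estimator converges along all admissible sequences to a limit that understates the heaviness of the tail. Such examples branch off from the Pareto law exactly at those $\alpha$ for which the bias function of the estimator has a nonzero imaginary root. The first such value is about $70.4$.

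## 1. Introduction

Let $X_1,X_2,\dots$ be independent with distribution function $F$. Write $\bar F=1-F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. For $\gamma>0$, the domain of attraction condition $F\in D(G_\gamma)$ means that $\bar F(ux)/\bar F(u)\to x^{-1/\gamma}$ as $u\to\infty$, for all $x>0$.

The classical estimator of $\gamma$ is due to Hill (1975). Fraga Alves (2001) made it location invariant, and Caeiro and Gomes (2002) reduced its bias by using two moments of the log-excesses. Li, Peng and Nadarajah (2008) combined these ideas. With
$$M_n^{(a)}(k_0,k)=\frac1{k_0}\sum_{i=0}^{k_0-1}\Big(\ln\frac{X_{n-i,n}-X_{n-k,n}}{X_{n-k_0,n}-X_{n-k,n}}\Big)^a,$$
their estimator is
$$\widehat\gamma_n^{(\alpha)}(k_0,k)=\frac{\Gamma(\alpha)}{M_n^{(\alpha-1)}(k_0,k)}\Big(\frac{M_n^{(2\alpha)}(k_0,k)}{\Gamma(2\alpha+1)}\Big)^{1/2},\qquad\alpha\ge1.\tag{1.1}$$
It converges in probability to $\gamma$ if $F\in D(G_\gamma)$ and
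$$k_0\to\infty,\qquad k_0/k\to0,\qquad k/n\to0.\tag{1.2}$$
Subtracting $X_{n-k,n}$ causes a bias $b_\alpha(\gamma)(k_0/k)^\gamma$, where
$$b_\alpha(z)=(1+z)^{1-\alpha}-\tfrac12(1+z)^{-2\alpha}-\tfrac12 .$$
They remove this term by taking $\alpha=\alpha_0(\gamma)=\operatorname{arccosh}(1+\gamma)/\ln(1+\gamma)$.

These papers assume the domain of attraction condition. So does later work on moments of log-excesses, such as Kevei et al. (2020) and Henriques-Rodrigues et al. (2026). In practice the reasoning often runs the other way, and stable estimates are taken as evidence for the condition.

For the Hill estimator, Mason (1982) proved that convergence to a positive constant does imply regular variation; see also Theorem 3.2.4 of de Haan and Ferreira (2006). Ghosh and Resnick (2010) proved converses for the mean excess plot. Related analytic results are the Drasin–Shea theorem (Bingham et al., 1987, Chapter 5), the ratio Mercerian theorems of Bingham and Inoue (2000), and the conditions of Geluk (1996) on conditional moments of consecutive orders. None of them covers (1.1) for $\alpha>1$. That case leads to a quadratic relation between fractional integrals of orders $0$, $\alpha-1$ and $2\alpha$, and we know of no earlier study of its converse.

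We show that the converse is true for $\alpha\le4$ and false for all large $\alpha$. Real roots of $b_\alpha$ remove bias, whereas imaginary roots give rise to oscillating tails that the estimator cannot distinguish from Pareto tails. The positive result rests on two monotone functionals whose product is scale invariant. The negative result rests on a Hopf bifurcation, carried out uniformly in $\alpha$. Oscillating counterexamples to power-law behaviour were found for high order Emden–Fowler equations by Kozlov (1999) and, by Hopf bifurcation, by Astashova (2013). For log-periodic tails in general see Kevei (2020).

Section 2 states the results, Section 3 gives numerical values of the critical parameters, and Section 4 contains the proofs.

## 2. The main results

We assume throughout that $F$ is continuous, and strictly increasing on some interval $(x_0,x^*)$, where $x^*\le\infty$ is its right endpoint. No moment or tail condition is imposed. For $\alpha\ge1$ and $0<\gamma<\infty$, consider the property

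**C$(\alpha,\gamma)$:** $\widehat\gamma_n^{(\alpha)}(k_0,k)\to\gamma$ in probability for all sequences satisfying (1.2).

For every $\alpha$, this property implies that the tail is heavy, and at least as heavy as $\gamma$ indicates.

**Theorem 2.1.** *If* C$(\alpha,\gamma)$ *holds, then $x^*=\infty$ and there is $K\ge1$ such that*
$$K^{-1}x^{-K}\le\bar F(ux)/\bar F(u)\le Kx^{-1/K}$$
*for all $x\ge1$ and all large $u$. Moreover $\liminf_{x\to\infty}\ln\bar F(x)/\ln x\ge-1/\gamma$.*

For moderate $\alpha$ the full converse holds.

**Theorem 2.2.** *If $1\le\alpha\le4$, then* C$(\alpha,\gamma)$ *holds if and only if $F\in D(G_\gamma)$.*

The function $\alpha_0$ is decreasing and $\alpha_0(0.14)<4$, so this covers the null bias estimator for most indices of practical interest.

**Corollary 2.1.** *If $\gamma\ge0.14$, then* C$(\alpha_0(\gamma),\gamma)$ *holds if and only if $F\in D(G_\gamma)$.*

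The restriction on $\alpha$ cannot simply be dropped.

**Theorem 2.3.** *There is $\alpha^*<\infty$ with the following property. For every $\alpha\ge\alpha^*$ and $\gamma>0$ there are $\gamma'>\gamma$ and a smooth, positive, nonconstant periodic function $\Pi$ such that*
$$\bar F(x)=x^{-1/\gamma'}\Pi(\ln x),\qquad x\ge1,\tag{2.1}$$
*defines a distribution with positive density on $(1,\infty)$, and*
$$\widehat\gamma_n^{(\alpha)}(k_0,k)=\gamma+O_P\big(k_0^{-1/2}+(k_0/k)^{\gamma'}\big)\tag{2.2}$$
*for all sequences satisfying (1.2). Thus* C$(\alpha,\gamma)$ *holds, although $F$ belongs to no domain of attraction.*

Finally we determine where counterexamples appear close to the Pareto law. Call $\alpha\ge1$ *critical* if $b_\alpha(i\omega)=0$ for some $\omega>0$. For $x^*=\infty$ put
$$\Delta_\gamma(F)=\limsup_{u\to\infty}\ \sup_{1\le x\le e^\gamma}\Big|\ln\frac{x^{1/\gamma}\bar F(ux)}{\bar F(u)}\Big|.$$
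This vanishes if and only if $F\in D(G_\gamma)$.

**Theorem 2.4.** *The critical values form a sequence $\alpha_1<\alpha_2<\cdots$ with $\alpha_m\sim2\pi^3m^3$.*

*(i) Let $I\subset[1,\infty)$ be compact and contain no critical value. There is $\varepsilon=\varepsilon(I)>0$ such that, for $\alpha\in I$,* C$(\alpha,\gamma)$ *and $\Delta_\gamma(F)\le\varepsilon$ together imply $F\in D(G_\gamma)$.*

*(ii) For all $m\ge1$, $\gamma>0$ and $\varepsilon>0$, there is $\alpha$ with $|\alpha-\alpha_m|<\varepsilon$ for which the conclusion of Theorem 2.3 holds with $\Delta_\gamma(F)<\varepsilon$.*

**Remark.** If $x^*>0$, the four theorems also hold for the estimator of Caeiro and Gomes (2002), in which $X_{n-k,n}$ is replaced by $0$: take $s=0$ in the proof of Lemma 4.2. We do not know whether Theorem 2.2 extends to all $\alpha<\alpha_1$, or whether a single pair of sequences would suffice in it. We have not computed $\alpha^*$.

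## 3. Numerical study

For $\omega>0$ write
$$1+i\omega=e^{\xi+i\theta}=\cosh(u+i\varphi),\qquad \xi,u>0,\quad\theta,\varphi\in(0,\pi/2),$$
so that $\omega=\sinh u\tanh u$ and $\cos\varphi=1/\cosh u$. Define
$$\mathcal A(\omega)=\frac u\xi,\qquad\mathcal M(\omega)=\frac{\mathcal A(\omega)\theta-\varphi}{2\pi}.\tag{3.1}$$
Lemma 4.10 shows that $\alpha_m=\mathcal A(\omega_m)$, where $\omega_m$ is the unique root of $\mathcal M(\omega)=m$. Equivalently, $\alpha_m$ is given by the formula for $\alpha_0(\gamma)$ at $\gamma=i\omega_m$, on another branch of arccosh.

At $\omega=0.0935$ and $\omega=0.094$, the pair $(\mathcal M,\mathcal A)$ is approximately $(1.002,\,70.79)$ and $(0.999,\,70.24)$. These values bracket $\alpha_1$. Table 1 lists the first critical values; it is not used in the proofs.

*Table 1. Critical tuning parameters and frequencies.*

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
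| $\omega_m$ | 0.0939 | 0.0248 | 0.0112 | 0.0063 |
| $\alpha_m$ | 70.4 | 513 | 1699 | 4002 |
| $2\pi^3m^3$ | 62.0 | 496 | 1674 | 3969 |

## 4. Proofs

Put $p=\alpha-1$ and $q=2\alpha=2p+2$. The letter $C$ denotes constants that may change from line to line. For a nonincreasing function $S\ge0$ let
$$S_0=S,\qquad S_a(t)=\frac1{\Gamma(a)}\int_0^\infty x^{a-1}S(t+x)\,dx\quad(a>0).$$
Then $(S_a)_b=S_{a+b}$, and $S_a'=-S_{a-1}$ for $a\ge1$ when $S$ is continuous and $S_a$ is finite. If $S(t)=P(Z>t)$, then
$$E[(Z-t)^a\mid Z>t]=\Gamma(a+1)S_a(t)/S(t).$$
We often use the bounds
$$K^{-1}e^{-Kx}\le S(t+x)/S(t)\le Ke^{-x/K}\qquad(x\ge0),\tag{4.1}$$
where $K\ge1$. If they hold for all $t\ge t_0$, then in that range each $S_a$ satisfies them too, and $S_a\asymp S$.

### Reduction to an integral equation

**Lemma 4.1.** *Let $S(t)=P(Z>t)$ be continuous, where $-\infty\le Z<\infty$, and let $t^*$ be the right endpoint. Suppose that $S_q<\infty$ and $\frac12\le SS_q/S_p^2\le2$ on a nonempty interval $[t_0,t^*)$. Then $t^*=\infty$, and (4.1) holds for some $K$ and all $t\ge t_0$.*

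*Proof.* Let $m_a(t)=E[(Z-t)^a\mid Z>t]$ and $\ell=m_q^{1/q}$. By hypothesis $m_p\asymp\ell^{p+1}$. Since $m_p\le\ell^p$, the function $\ell$ is bounded above.

For $0\le x<\ell(t)$, Minkowski's inequality gives $t+x<t^*$ and
$$\ell(t+x)\ge(\ell(t)-x)\{S(t)/S(t+x)\}^{1/q}.$$
At $x=\ell(t)/2$, Markov's inequality gives $S(t+x)/S(t)\le m_p(t)/x^p\le C\ell(t)$. Hence there is $\ell_*>0$ such that $\ell(t+\ell(t)/2)\ge\ell(t)$ whenever $\ell(t)\le\ell_*$. In all cases $\ell\ge\ell(t)/2$ on $[t,t+\ell(t)/2]$.

Along the sequence $t_{j+1}=t_j+\ell(t_j)/2$ we therefore have $\ell(t_j)\ge\min(\ell(t_0),\ell_*/2)$. So $t^*=\infty$ and $\ell$ is bounded away from zero. Thus $S_q\asymp S$.

As $\ell$ is bounded, Markov's inequality gives $S(t+x_1)\le S(t)/2$ for a fixed $x_1$. This yields the upper bound in (4.1). It follows that $S_{q-1}\le CS\le CS_q$, so $\ln S_q$ is Lipschitz. Together with $S_q\asymp S$, this yields the lower bound. □

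**Lemma 4.2.** *Let $S(t)=\bar F(e^{\gamma t})$. Then* C$(\alpha,\gamma)$ *holds if and only if $x^*=\infty$, $S_q<\infty$ and $SS_q/S_p^2\to1$ at infinity. If this ratio equals $1$ for all large $t$, then under (1.2)*
$$\widehat\gamma_n^{(\alpha)}(k_0,k)=\gamma+O_P\big(k_0^{-1/2}+X_{n-k,n}/X_{n-k_0,n}\big).$$

*Proof.* For $s<u<x^*$, let $T(s,u)$ be (1.1) with each $M_n^{(a)}$ replaced by
$$E\Big[\Big(\ln\frac{X-s}{u-s}\Big)^a\,\Big|\,X>u\Big].$$
Set $T=\infty$ if the moment of order $q$ is infinite. Then $T(0,e^{\gamma t})=\gamma(SS_q/S_p^2)^{1/2}(t)$. For $x>u>\max(s,0)$, Cauchy's mean value theorem shows that
$$\ln\frac{x-s}{u-s}\Big/\ln\frac xu\quad\text{lies between }1\text{ and }\frac u{u-s}.\tag{4.2}$$

*Necessity.* Fix $x_0<s<u<x^*$, and take $k=\lceil n\bar F(s)\rceil$ and $k_0=\lceil n\bar F(u)\rceil$. Then $X_{n-k,n}\to s$ and $X_{n-k_0,n}\to u$ almost surely. The function $\ln\{1+(x-u)_+/(u-s)\}$ is monotone in $s$ and in $u$. Sandwiching and the strong law therefore give $\widehat\gamma_n^{(\alpha)}\to T(s,u)$. When $T=\infty$, use here that $\widehat\gamma_n^{(\alpha)}\ge C^{-1}(M_n^{(q)})^{1/q}$.

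We claim that $T(s_j,u_j)\to\gamma$ whenever $\bar F(s_j)\to0$ and $\bar F(u_j)/\bar F(s_j)\to0$. Choose $n_1<n_2<\cdots$ so that two conditions hold for $n\ge n_j$. First, $n\bar F(u_j)\ge j$. Second, with probability at least $1-1/j$, the estimator just described for $(s_j,u_j)$ is within $1/j$ of $T(s_j,u_j)$, or exceeds $j$ if $T=\infty$. Use the $j$th pair for $n_j\le n<n_{j+1}$. The resulting sequences satisfy (1.2), and the claim follows.

Consequently, for each $\varepsilon>0$ there is $s<x^*$ such that $|T(s,u)-\gamma|\le\varepsilon$ for all $u$ close to $x^*$. Take $\varepsilon=\gamma/4$ and apply Lemma 4.1 to $\bar F(s+e^{\gamma t})$. This gives $x^*=\infty$. By (4.2), $S_q<\infty$, and $T(s,u)/T(0,u)\to1$ as $u\to\infty$ for every fixed $s$. As $\varepsilon$ is arbitrary, $T(0,u)\to\gamma$.

*Sufficiency.* By Lemma 4.1, (4.1) holds for large $t$. Given $X_{n-k_0,n}=u$, the larger observations are the order statistics of $k_0$ independent copies of $X$ conditioned on $X>u$. Each moment of $\ln(X/u)$ under this law is bounded above and away from zero for large $u$. By Chebyshev's inequality, the estimator with $X_{n-k,n}$ replaced by $0$ equals $T(0,X_{n-k_0,n})+O_P(k_0^{-1/2})$.

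Also $X_{n-k,n}\to\infty$ and $\bar F(X_{n-k_0,n})/\bar F(X_{n-k,n})\to0$ in probability. The lower bound in (4.1) then gives $X_{n-k,n}/X_{n-k_0,n}\to0$ in probability. Both remaining assertions follow from (4.2). □

Let $\mathcal E_K$ be the set of continuous nonincreasing functions $S:\mathbb R\to(0,\infty)$ that satisfy $S(0)=1$, (4.1) for all real $t$, and
$$SS_q=S_p^2.\tag{4.3}$$
Give it the topology of locally uniform convergence. The shifts $\tau_tS=S(t+\cdot)/S(t)$ form a continuous flow on $\mathcal E_K$, with fixed point $S^*(t)=e^{-t}$.

**Lemma 4.3.** *The space $\mathcal E_K$ is compact. If* C$(\alpha,\gamma)$ *holds and $S(t)=\bar F(e^{\gamma t})$, then, for some $K$, every sequence $\tau_{t_j}S$ with $t_j\to\infty$ has a subsequence converging to an element of $\mathcal E_K$. If $p\ge1$, all $S\in\mathcal E_K$ are smooth and satisfy $|S^{(j)}|\le C_jS$, with $C_j$ independent of $S$.*

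*Proof.* In both compactness statements, Helly's theorem gives a pointwise convergent subsequence. The limit satisfies (4.1), and it satisfies (4.3) by dominated convergence. It is continuous because (4.3) reads $S=S_p^2/S_q$ if $p>0$, and $S=S_2$ if $p=0$. By monotonicity the convergence is locally uniform.

Let $p\ge1$. If the derivatives of $S$ up to order $j$ are $O(S)$, so are those of $S_p$ and $S_q$ up to order $j+1$. Now use $S=S_p^2/S_q$ and induction. □

### Uniqueness for $\alpha\le4$

Let $Y_a$ be a gamma variable with shape $a$ and scale $1$, and let $Y_0=0$. Put
$$L_a\phi(t)=E\phi(t+Y_a),\qquad J_a\phi(t)=\int_0^\infty P(Y_a>x)\phi(t+x)\,dx.$$
Then $J_a1=a$. If $\phi$ is continuous and is $O(e^{\eta t})$ at $+\infty$ for some $\eta<1$, then $(J_a\phi)'=L_a\phi-\phi$. With a function $S$ we associate
$$f=e^tS,\qquad g=L_pf=e^tS_p,\qquad h=L_qf=e^tS_q.$$
Equation (4.3) becomes $fh=g^2$. The following inequality is the source of the restriction $\alpha\le4$.

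**Lemma 4.4.** *Let $1\le p\le3$. Let $S$ be smooth and nonincreasing, with (4.1) on $\mathbb R$, $|S^{(j)}|\le C_jS$ for all $j$, and $\ln f(t)=o(t)$ at $+\infty$. Put $v=1/g$ and $Q=\{(\sqrt v)'\}^2$. Then*
$$\frac f{g^2}-\frac1h\ge-\Psi',\qquad\Psi=J_{p+2}v-pv+N,$$
*where $N$ is continuously differentiable and*
$$|N(t)|\le\int_{[0,\infty)}(|v'|+|v''|+Q)(t+x)\,\kappa(dx).$$
*The measure $\kappa$ depends only on $p$ and $K$, and $\int e^{\eta x}\kappa(dx)<\infty$ for some $\eta>0$.*

*Proof.* Since $h=L_{p+2}g$, Jensen's inequality gives $1/h\le L_{p+2}v=v+(J_{p+2}v)'$. It remains to prove
$$f/g^2\ge v+pv'-N'.\tag{4.4}$$

For integer $p$ we have $f=(1-d/dt)^pg$. For other $p$ we use the Marchaud-type formula
$$f(t)=\sum_{j<p}(-1)^j\binom pjg^{(j)}(t)+\int_0^\infty\Big\{g(t+x)-\sum_{j<p}\frac{x^j}{j!}g^{(j)}(t)\Big\}\frac{e^{-x}x^{-1-p}}{\Gamma(-p)}\,dx.$$
To verify it, note that the operator on the right multiplies $e^{-zt}$ by $(1+z)^p$, while $L_p$ multiplies it by $(1+z)^{-p}$. Fourier transformation proves the formula for smooth $f$ of compact support. Truncation and dominated convergence extend it to our $f$.

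Write $\nu(dx)=e^{-x}x^{-1-p}dx/|\Gamma(-p)|$. Direct calculation gives
$$\frac{g'}{g^2}=-v',\qquad\frac{g''}{g^2}=-v''+8Q,\qquad\frac{g(t+x)-g(t)}{g(t)^2}=v(t)-v(t+x)+H(t,x),$$
where
$$H(t,x)=\big(\sqrt{v(t+x)}-\sqrt{v(t)}\big)^2\big(1+\sqrt{g(t+x)/g(t)}\big)^2\ge0.$$

*Integer $p$.* For $p=1$ take $N=0$, and for $p=2$ take $N=v'$. For $p=3$ use $g'''/g^2=(12Q-v'')'+12Qg'/g$. With $N=3v'-v''+12Q$, this gives
$$f/g^2=v+3v'-N'+12Q(2-g'/g).$$
The last term is nonnegative because $g'/g\le1$.

*The case $1<p<2$.* Here $\Gamma(-p)>0$. Dropping $\int H\,d\nu$ gives (4.4) with
$$N(t)=\int_0^\infty\!\!\int_0^x(x-s)v'(t+s)\,ds\,\nu(dx).$$

*The case $2<p<3$.* Here $\Gamma(-p)<0$, and we obtain
$$f/g^2=v+pv'-N_1'+4p(p-1)Q-\int_0^\infty\{H(t,x)-4x^2Q(t)\}\,\nu(dx),\tag{4.5}$$
where
$$N_1(t)=\binom p2v'(t)-\int_0^\infty\!\!\int_0^x\frac{(x-s)^2}2v''(t+s)\,ds\,\nu(dx).$$
Put $\beta(x)=\{1+e^{x/2}\min(1,Ke^{-x/K})^{1/2}\}^2$. Monotonicity of $S_p$, (4.1) and the Cauchy–Schwarz inequality give $H(t,x)\le\beta(x)x\int_0^xQ(t+s)\,ds$. Hence the integral in (4.5) is at most
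$$Q(t)\int_0^\infty x^2(\beta(x)-4)\,\nu(dx)+N_2'(t),$$
where
$$N_2(t)=\int_0^\infty\beta(x)x\int_0^x(x-s)Q(t+s)\,ds\,\nu(dx).$$
Now $\beta(x)-4\le2(e^{x/2}-1)+(e^x-1)$. For $0\le y\le1$,
$$\int_0^\infty x^2(e^{yx}-1)\,\nu(dx)=p(p-1)\{1-(1-y)^{p-2}\}\le p(p-1).$$
So $\int x^2(\beta-4)\,d\nu\le3p(p-1)$, and (4.4) holds with $N=N_1+N_2$.

The bound on $N$ can be read from these formulas. For $\eta<1/K$, the integral $\int x^2e^{\eta x}d\nu$ is finite when $1<p<2$, and $\int x^3\beta(x)e^{\eta x}d\nu$ is finite when $2<p<3$. These bounds also justify the differentiations under the integral sign. □

For $0<p<1$ we use a minimum principle instead. Put $W=L_1f$. Call $t$ a *low point* if $W\ge W(t)$ on $[t,\infty)$ and $W$ is not constant there.

**Lemma 4.5.** *Let $0<p<1$. Let $S$ be continuous and nonincreasing, with (4.1) on $\mathbb R$, and suppose $fh=r^2g^2$ with $0<r\le1$. If $t_0$ is a low point, then $g\le W$ and $W'/W>1-r^2$ on $(-\infty,t_0]$.*

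*Proof.* We have $f=W-W'$ and $h=L_{q-1}W$. Integration by parts in the definition of $S_p$ gives
$$g(t)=W(t)-\frac{1-p}{\Gamma(p)}\int_0^\infty\{W(t+x)-W(t)\}e^{-x}x^{p-2}\,dx.$$
At a low point, therefore, $g\le W<h$, and $W'/W=1-f/W>1-r^2\ge0$.

Let $t_1=\inf\{t\le t_0:W'>0\text{ on }[t,t_0]\}$. If $t_1$ were finite, it would be a low point, so $W'(t_1)>0$. This contradicts the definition of $t_1$. Hence every $t\le t_0$ is a low point. □

**Lemma 4.6.** *For every $\alpha\ge1$,*
$$\limsup_{x\to\infty}\ \sup_{S\in\mathcal E_K}\{-x^{-1}\ln S(x)\}\le1.$$
*If $1<\alpha\le4$, then $-x^{-1}\ln S(x)\to1$ as $x\to\pm\infty$, uniformly on $\mathcal E_K$.*

*Proof.* Suppose first that $S\in\mathcal E_K$ has an exponent $\lambda$, meaning that $-t^{-1}\ln S(t)\to\lambda$ as $t\to\pm\infty$. By (4.1), $\lambda>0$. The functions $f,g,h$ associated with $S(t/r)$ satisfy
$$fh=r^2g^2,\qquad t^{-1}\ln f(t)\to1-\lambda/r.$$

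Take $r=\lambda$ and write $\langle\phi\rangle=\int e^{-\varepsilon|t|}\phi(t)\,dt$. Both $\langle f\rangle$ and $\langle1/f\rangle$ are finite. Translating a positive function by $x\ge0$ changes this integral by a factor between $e^{-\varepsilon x}$ and $e^{\varepsilon x}$. Integrating $2\lambda g\le f+h$ thus gives
$$2\lambda(1+\varepsilon)^{-p}\le1+(1-\varepsilon)^{-q}.$$
Letting $\varepsilon\to0$ shows that $\lambda\le1$.

If $1\le p\le3$, Lemma 4.4 gives $(1-\lambda^2)/h\le\Psi'$. The functions $|v'|$, $|v''|$ and $Q$ are $O(v)$, and $v\asymp1/h$. Integration by parts gives, for small $\varepsilon$,
$$(1-\lambda^2)\langle1/h\rangle\le\varepsilon\langle|\Psi|\rangle\le C\varepsilon\langle1/h\rangle.$$
Hence $\lambda=1$.

If $0<p<1$ and $\lambda<1$, take instead $\lambda<r<\lambda^{1/3}$. Then $W(t)\to\infty$ at $+\infty$, so there is a low point. Lemma 4.5 and the behaviour of $\ln W$ at $-\infty$ give $1-\lambda/r\ge1-r^2$. This contradicts $r^3<\lambda$, so again $\lambda=1$.

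To obtain uniformity, let $\Lambda(S)=-\ln S(1)$. Uniformly on $\mathcal E_K$,
$$\int_0^x\Lambda(\tau_tS)\,dt=-\ln S(x)+O(1).$$
If $\mu$ is an ergodic invariant probability measure of the flow, Birkhoff's theorem shows that $\mu$-almost every $S$ has exponent $\int\Lambda\,d\mu$. By ergodic decomposition, $\int\Lambda\,d\mu\le1$ for all invariant $\mu$, with equality if $1<\alpha\le4$. Since $\mathcal E_K$ is compact, time averages over orbit segments of growing length have weakly convergent subsequences, and their limits are invariant. The lemma follows. □

**Lemma 4.7.** *If $1\le\alpha\le4$, then $\mathcal E_K=\{S^*\}$.*

*Proof.* The equation $S=S_2$ gives $S''=S$, whose only solution in $\mathcal E_K$ is $S^*$. This settles $\alpha=1$. Let $\alpha>1$.

*Step 1: a monotone functional.* Put $\Phi=J_qf-2J_pf$ and $d(S)=(1-\sqrt{S_q(0)})^2$. The function $d$ is continuous on $\mathcal E_K$. Since $g=\sqrt{fh}$,
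$$\Phi'=f+h-2g=f\,d(\tau_tS)\ge0,\qquad|\Phi|\le Cf.\tag{4.6}$$
Suppose $d(\tau_tS)=0$ for all $t$. Then $S_q=S$, so $S_p=S$ by (4.3). It follows that $S=S_{2p+2}=S_2$, and $S=S^*$. It therefore suffices to show that $\Phi$ is constant.

*Step 2: every orbit comes close to $S^*$.* Let $\mu$ be ergodic and suppose $\int d\,d\mu>0$. Choose $S$ for which the time averages of $d(\tau_tS)$ converge to this number in both directions. Then $\Phi(t_1)\ne0$ for some $t_1$.

If $\Phi(t_1)>0$, then $(\ln\Phi)'\ge d(\tau_tS)/C$ for $t\ge t_1$, so $\Phi$ grows exponentially at $+\infty$. If $\Phi(t_1)<0$, then $|\Phi|$ grows exponentially at $-\infty$ in the same way. By (4.6), either case contradicts $\ln f(t)=o(|t|)$, which Lemma 4.6 provides.

So the point mass at $S^*$ is the only invariant probability measure. The forward and backward limit sets of any $S\in\mathcal E_K$ are compact and invariant, and hence carry invariant measures. There are therefore times $t_j^\pm\to\pm\infty$ with $\tau_{t_j^\pm}S\to S^*$. Along both sequences $\Phi/f\to q-2p=2$. Since $\Phi$ is nondecreasing, it is positive everywhere.

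*Step 3: the case $1\le p\le3$.* As $f/g^2=1/h$, the function $\Psi$ of Lemma 4.4 is nondecreasing. By Lemma 4.3, the functions $f(t_j^\pm)v(t_j^\pm+x)$ converge to the constant $1$ locally uniformly, together with all derivatives. By Lemma 4.6, they and each of their derivatives are bounded by $C_\eta e^{\eta x}$ for $x\ge0$, for any $\eta>0$. Dominated convergence gives $f\Psi\to(p+2)-p=2$ along both sequences.

Hence $\Psi>0$ everywhere. The product $\Phi\Psi$ is thus nondecreasing, and it tends to $4$ along both sequences. So it is constant, and then so is $\Phi$.

*Step 4: the case $0<p<1$.* Suppose $\Phi(-\infty)<\Phi(\infty)\le\infty$. We have $W(t_j^-)\to\Phi(-\infty)/2$. We claim that $W(t)\to\Phi(\infty)/2$ as $t\to\infty$.

If $\Phi(\infty)=\infty$, this follows from $\Phi\le CW$. Otherwise $d(\tau_tS)\le C(\ln\Phi)'$ is integrable at $+\infty$. Then $d$ vanishes along the orbit of each forward limit point of $S$. By Step 1, $\tau_tS\to S^*$, and the claim follows.

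Consequently $W$ has a low point $t_0$. On $(-\infty,t_0]$, Lemma 4.5 gives $W'>0$ and $f\le W^2/h$. With Jensen's inequality we get there
$$-\Big(\frac1W\Big)'=\frac1W-\frac f{W^2}\ge\frac1W-\frac1h\ge\frac1W-L_{q-1}\frac1W.$$
So $\widetilde\Psi=J_{q-1}(1/W)-1/W$ is nondecreasing on $(-\infty,t_0]$. As $t_0$ is a low point, $\widetilde\Psi(t_0)\le2p/W(t_0)$. Also $W\widetilde\Psi\to2p>0$ along $t_j^-$. Hence $\liminf W(t_j^-)\ge W(t_0)$, which contradicts $W'>0$. □

### Periodic solutions

For $\alpha\ge2$ we look for periodic solutions of
$$f\,L_qf=c\,(L_pf)^2,\qquad c>0.\tag{4.7}$$
Write $f(t)=\sum_ja_je^{-ij\omega t}$, $w_j=1+ij\omega$ and $\mu_j=w_j^{-\alpha}$. For summable coefficients, (4.7) is equivalent to
$$\sum_{j+l=r}a_ja_lB(j,l)=0\qquad(r\in\mathbb Z),\tag{4.8}$$
where
$$B(j,l)=(\mu_j-\mu_l)^2+2\mu_j\mu_l(1-cw_jw_l).$$
For $c=1$ we have $B(r,0)=-2b_\alpha(ir\omega)$. The next lemma is a Lyapunov–Schmidt reduction with uniform constants.

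**Lemma 4.8.** *Let $\mathcal P$ be a compact set of triples $(\alpha,\omega,c)$. Suppose there are $\beta>0$, $C_0\ge1$ and weights $\rho_j=\rho_{-j}\ge1$, with $\rho_1,\rho_2\le C_0$, such that on $\mathcal P$*
$$|B(j,l)|\le C_0\beta\rho_j\rho_l\quad(j,l\in\mathbb Z),\qquad|B(r,0)|\ge\beta\rho_r/C_0\quad(|r|\ge2).\tag{4.9}$$
*Then there are $\epsilon_0>0$ and continuous functions $R_0$ (real) and $R_1$ (complex) on $\mathcal P\times(0,\epsilon_0]$, of the form*
$$R_0=\beta^{-1}\{B(0,0)+2\epsilon^2B(1,-1)\}+O(\epsilon^3),$$
$$R_1=\beta^{-1}\Big\{B(1,0)-\epsilon^2\frac{B(1,1)B(2,-1)}{2B(2,0)}\Big\}+O(\epsilon^3),$$
*such that at each common zero, (4.7) has a real continuous periodic solution $f=1+2\epsilon\cos\omega t+O(\epsilon^2)$. The number $\epsilon_0$ and the implied constants depend only on $C_0$.*

*Proof.* Fix $a_0=1$ and $a_{\pm1}=\epsilon$. For $|r|\ge2$, (4.8) reads
$$a_r=-\frac1{2B(r,0)}\sum_{j+l=r,\ jl\ne0}a_ja_lB(j,l).$$
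Use the norm $\|a\|=\sum_{|r|\ge2}\rho_r|a_r|$. By (4.9), the right side has norm at most $\frac12C_0^2(2C_0\epsilon+\|a\|)^2$, and its Lipschitz constant on the ball $\|a\|\le\epsilon$ is $O(\epsilon)$. For small $\epsilon$ it has a unique fixed point in that ball, and
$$\|a\|=O(\epsilon^2),\qquad a_2=-\epsilon^2\frac{B(1,1)}{2B(2,0)}+O(\epsilon^3).$$
Uniqueness gives $a_{-r}=\bar a_r$. For fixed $a$, the contraction is continuous in the parameters by dominated convergence. Hence the fixed point is continuous in them too.

Let $\beta R_0$ and $2\epsilon\beta R_1$ be the left sides of (4.8) for $r=0$ and $r=1$. The terms with $|j|,|l|\ge2$ contribute $O(\beta\epsilon^4)$, which gives the expansions. The equation for $r=-1$ is the conjugate of that for $r=1$. □

**Lemma 4.9.** *Let $f$ be a solution given by Lemma 4.8, with $\epsilon$ small enough in terms of $C_0$. Then $c<1$. For each $\gamma>0$, the conclusion of Theorem 2.3 holds with $\gamma'=\gamma/\sqrt c$ and $\Pi(y)=f(y/\gamma')/f(0)$. Moreover $\Delta_\gamma(F)\le1-\sqrt c+O(\epsilon)$.*

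*Proof.* The functions $f,g,h$ have mean $1$ over a period, and $2\sqrt c\,g\le f+h$. Since $|\mu_1|<1$, we have $h\not\equiv f$. So the inequality is strict somewhere, and $c<1$.

Both $g'=g-L_{p-1}f$ and $h'=h-L_{q-1}f$ are bounded by $2\sup|f-1|$. From $f=cg^2/h$ we get $f'/f=O(\epsilon)$, and by induction $f$ is smooth. Thus $e^{-t}f(t)$ has a negative derivative, and (2.1) defines a distribution with positive density.

For $t\ge0$, the function $S(t)=\bar F(e^{\gamma t})=e^{-\sqrt c\,t}f(\sqrt c\,t)/f(0)$ satisfies (4.3). Since $\bar F(x)\asymp x^{-1/\gamma'}$, we have $X_{n-k,n}/X_{n-k_0,n}=O_P((k_0/k)^{\gamma'})$. Lemma 4.2 now gives (2.2).

The power bounds on $\bar F$ exclude the Gumbel and Weibull domains. The nonconstant periodic factor excludes regular variation. The bound on $\Delta_\gamma(F)$ follows from the formula for $S$. □

**Lemma 4.10.** *For $\omega>0$, $b_\alpha(i\omega)=0$ if and only if $\alpha=\mathcal A(\omega)$ and $\mathcal M(\omega)$ is a positive integer. The function $\mathcal A$ is strictly decreasing. For each $m\ge1$, the equation $\mathcal M(\omega)=m$ has exactly one root $\omega_m$, and $\mathcal M'(\omega_m)<0$. The numbers $\alpha_m=\mathcal A(\omega_m)$ exceed $4$, increase with $m$, and satisfy $\alpha_m\sim2\pi^3m^3$.*

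*Proof.* With $w=1+i\omega$, the equation $b_\alpha(i\omega)=0$ says $w^\alpha+w^{-\alpha}=2w$. Since $|w^\alpha|>1$, this means $w^\alpha=e^{u+i\varphi}$. By (3.1), that is equivalent to $\alpha=\mathcal A(\omega)$ and $\mathcal M(\omega)\in\mathbb Z$.

Put $\ell=\ln\cosh u$ and $T=\cosh^2u$. Then $e^{2\xi}=T-1+1/T$, so $\xi<\ell<u$ and
$$\frac{d\xi}{d\ell}=\frac{T^2-1}{T^2-T+1}.$$
This derivative increases on $1\le T\le2$ and is at least $1$ for $T\ge2$. Hence $\xi/\ell$ is strictly increasing. So is $\ell/u$, by convexity. Thus $\mathcal A$ is strictly decreasing.

We have $\xi=-\ln\cos\theta$ and $\ell=-\ln\cos\varphi$, so $\theta<\varphi$. Convexity of $-\ln\cos$ gives $\theta/\xi>\varphi/\ell>\varphi/u$. Thus $\mathcal M>0$.

At $\omega=1/2$ we have $u<0.74$ and $\xi>0.11$, so $\mathcal A<8$. At $\omega=1$ we have $u<1.1$ and $\xi>0.34$, so $\mathcal A<4$. Since $\theta\le\pi/4$ for $\omega\le1$, and $\theta<\pi/2$ always, $\mathcal M<1$ on $[1/2,\infty)$.

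On $(0,1/2]$, using $\xi\le\theta\omega/2$ and $\theta\le\omega$,
$$\frac{d\ln u}{d\ln\omega}=\frac1{2u\coth u-u\tanh u}\le\frac1{2-u^2}<0.7,$$
$$\frac{d\ln(\xi/\theta)}{d\ln\omega}=\frac\omega{1+\omega^2}\Big(\frac\omega\xi-\frac1\theta\Big)\ge\frac1{1+\omega^2}\ge0.8.$$
As $\varphi$ increases, $\mathcal M'<0$ on this interval. As $\omega\to0$, we have $\mathcal A\sim2\omega^{-3/2}$ and $\pi\mathcal M\sim\omega^{-1/2}$. Finally $\alpha_m\theta>2\pi$, so $\alpha_m>4$. □

### Proofs of the theorems

*Proof of Theorem 2.1.* The first assertions follow from Lemmas 4.1 and 4.2. Let $S(t)=\bar F(e^{\gamma t})$ and $\lambda>1$. By Lemma 4.6 there is $x>0$ at which every element of $\mathcal E_K$ exceeds $e^{-\lambda x}$. By Lemma 4.3, $S(t+x)\ge e^{-\lambda x}S(t)$ for all large $t$. Iterate this inequality and let $\lambda\downarrow1$. □

*Proof of Theorem 2.2.* Let $S(t)=\bar F(e^{\gamma t})$. If C$(\alpha,\gamma)$ holds, Lemmas 4.3 and 4.7 give $\tau_tS\to S^*$. This is the statement $F\in D(G_\gamma)$. Conversely, if $F\in D(G_\gamma)$, Potter's bounds give $S_a/S\to1$ for each $a$, and Lemma 4.2 applies. □

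*Proof of Theorem 2.3.* Write $\alpha=2\delta^{-3}$ and $\sigma=\sqrt\delta$, with $\delta$ small. Let $m$ be an integer nearest to $(1-4\sigma/3)/(\pi\delta)$. Let $\zeta$ range over the closed ball of radius $1/2$ around $\zeta^0=(2/3,4,1)$ in $\mathbb R^3$. Set
$$\chi=1+\sigma\zeta_1,\qquad c=1-\delta^2\sigma\zeta_2,\qquad\epsilon^2=\sigma\zeta_3,\qquad\omega=\frac{2\pi m+\delta\chi}\alpha=\Omega\delta^2.$$
Then $\Omega=1-4\sigma/3+O(\delta)$. All estimates below are uniform in $\zeta$.

Since $m$ is an integer,
$$\mu_j=\exp\big\{-i\delta\chi j-\alpha[\ln(1+ij\omega)-ij\omega]\big\}.\tag{4.10}$$
For fixed $j$ this is $1-\delta(i\chi j+\Omega^2j^2)+O(\delta^2)$. So for fixed $j$ and $l$,
$$\delta^{-2}B(j,l)=(j-l)^2\{i\chi+\Omega^2(j+l)\}^2+2\sigma\zeta_2-2i(j+l)\Omega+O(\delta).\tag{4.11}$$

We verify (4.9) with $\beta=\delta^2$, $\rho_j=\min(1+j^2,1/\delta)^2$ and $C_0$ independent of $\delta$.

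*The upper bound.* Both $\mu_j$ and $w_j\mu_j$ have modulus at most $1$. For real $y$ we have $|\ln(1+iy)-iy|\le y^2/2$. Hence, by (4.10),
$$|\mu_j-1|\le\min\{2,\delta(\chi|j|+\Omega^2j^2)\}\le C\delta\sqrt{\rho_j}.$$
Also $|w_j\mu_j-\mu_j|\le\min(2,|j|\omega)\le C\delta^2\rho_j$. With $|1-c|\le C\delta^2$, these give $|B(j,l)|\le C\delta^2\rho_j\rho_l$.

*The lower bound.* For $r=\pm2$, (4.11) gives $\delta^{-2}B(r,0)\to12\pm12i$. Let $|r|\ge3$ and $y=\delta\Omega^2r^2$. Bernoulli's inequality gives
$$|\mu_r|^{-1/2}=(1+r^2\omega^2)^{\alpha/4}\ge1+y/2.$$
Therefore
$$(1-|\mu_r|)^2\ge|\mu_r|y^2/4,\qquad1-|\mu_r|\ge y/(1+y).$$
Uniformly in $r$, $|1-cw_r|\le\delta^2|r|(1+o(1))$. In the sum $B(r,0)=(1-\mu_r)^2+2\mu_r(1-cw_r)$, the second term is thus at most $8|r|^{-3}(1+o(1))\le1/2$ times the first in modulus. Hence
$$|B(r,0)|\ge\tfrac12y^2/(1+y)^2\ge\delta^2\rho_r/C.$$

*Solving the reduced equations.* Lemma 4.8 now applies for all small $\delta$. By (4.11), up to errors $O(\sigma)$,
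$$\delta^{-2}\big(B(1,-1),\,B(1,1),\,B(2,-1),\,B(2,0)\big)=(-4,\ -4i,\ 16i,\ 12+12i).$$
Moreover $\delta^{-2}B(0,0)=2\sigma\zeta_2$, and
$$\delta^{-2}B(1,0)=\Omega^4-\chi^2+2\sigma\zeta_2+2i(\chi\Omega^2-\Omega)+O(\delta).$$
Substitution gives
$$\frac1\sigma\begin{pmatrix}R_0\\ \operatorname{Re}R_1\\ \operatorname{Im}R_1\end{pmatrix}=\begin{pmatrix}2\zeta_2-8\zeta_3\\ -\frac{16}3-2\zeta_1+2\zeta_2-\frac43\zeta_3\\ -\frac83+2\zeta_1+\frac43\zeta_3\end{pmatrix}+O(\sqrt\sigma).$$
The affine map on the right is $V(\zeta-\zeta^0)$ for an invertible constant matrix $V$. Denote the continuous error term by $\mathcal R(\zeta)$. For all small $\delta$, the map $\zeta\mapsto\zeta^0-V^{-1}\mathcal R(\zeta)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $R_0=R_1=0$. Since $\zeta_3\ge1/2$, we have $\epsilon>0$. Lemma 4.9 completes the proof. □

*Proof of Theorem 2.4.* The first assertion is contained in Lemma 4.10.

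(i) By Theorem 2.2 we may assume $I\subset[4,\infty)$. Let $\varepsilon\le1/2$, and let $S\in\mathcal E_K$ be any limit given by Lemma 4.3. Put $\psi=\ln f$ and $U=\sup|\psi'|$, which is finite. Since $\Delta_\gamma(F)\le\varepsilon$, the variable $Z=\psi(t+Y_a)-\psi(t)$ satisfies
$$|Z|\le\min\{UY_a,\ \varepsilon(1+Y_a)\}.$$
We have $0\le\ln Ee^Z-EZ\le E[Z^2e^{|Z|}]$ and $EZ=J_a\psi'(t)$. Hence, for $a=p,q$,
$$\ln\frac{L_af}f=J_a\psi'+O(\varepsilon U),\qquad\frac{(L_af)'}{L_af}=\frac{E[\psi'(t+Y_a)e^Z]}{Ee^Z}=L_a\psi'+O(\varepsilon U).$$
The constants depend only on $I$.

Insert these relations into $\ln f+\ln h-2\ln g=0$ and its derivative, and subtract. We get $\mathcal T\psi'=O(\varepsilon U)$, where
$$\mathcal T=J_q-2J_p-(\mathrm{Id}+L_q-2L_p).$$
This operator is $-\mathrm{Id}$ plus convolution with an integrable function. It multiplies $e^{-zt}$ by $2b_\alpha(z)(1+z)/z$. That factor equals $2$ at $z=0$, and it has no zero on the imaginary axis because $\alpha$ is not critical.

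Wiener's lemma states that an element of $\mathbb C\delta_0\oplus L^1(\mathbb R)$ is invertible in that convolution algebra if its Fourier transform does not vanish on $\mathbb R\cup\{\infty\}$. So $\mathcal T$ has a bounded inverse on $L^\infty$. Its kernel is $L^1$-continuous in $\alpha$, so the inverse is bounded uniformly on $I$.

Thus $U\le C\varepsilon U$ with $C=C(I)$. For $\varepsilon<1/C$ this forces $U=0$, that is, $S=S^*$. Hence $F\in D(G_\gamma)$.

(ii) Let $\mathcal P$ be a small closed ball around $(\alpha_m,\omega_m,1)$. The $B(j,l)$ are uniformly bounded on $\mathcal P$, and $B(r,0)\to1$ uniformly as $|r|\to\infty$. At the centre, $B(r,0)=-2b_{\alpha_m}(ir\omega_m)\ne0$ for $|r|\ge2$, because $\mathcal A$ is injective. So (4.9) holds with $\beta=1$ and $\rho_j=1$, and
$$(R_0,R_1)=(2-2c,\ B(1,0))+O(\epsilon^2).$$

The leading map vanishes at the centre. For $c=1$,
$$B(1,0)=2\mu_1\{\cosh(\alpha\ln w_1)-\cosh(u+i\varphi)\}.$$
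Since $\sinh(u+i\varphi)\ne0$, near the centre this is a smooth nonvanishing multiple of
$$\xi(\alpha-\mathcal A)+i\{\theta(\alpha-\mathcal A)+2\pi(\mathcal M-m)\}.$$
The real Jacobian of this expression with respect to $(\alpha,\omega)$ at the centre is $2\pi\xi\mathcal M'(\omega_m)\ne0$. The leading map is therefore a local diffeomorphism.

By Brouwer's theorem, for every small $\epsilon>0$ the pair $(R_0,R_1)$ has a zero within $O(\epsilon^2)$ of the centre. Apply Lemma 4.9 and take $\epsilon$ small enough. □
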